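\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}

\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ms}[1]{\{\!\{#1\}\!\}}

\title{The Optimal Depth of Message-Passing Networks for Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph neural networks, attention layers and unrolled solvers compute optimal transport by repeatedly pooling over the rows and columns of a cost matrix. We determine how many such layers are needed to reach additive error $\eps$ on $n$ points. The answer is
\[
\Theta\Big(\frac{\log n}{\eps\log\log n}\Big)
\]
for every small constant $\eps$, and more generally for $\eps$ down to $1/\mathrm{polylog}\,n$. The best earlier upper bound valid at all accuracies was $O(\log n/\eps)$. Earlier lower bound constructions give only the larger of $1/\eps$ and $\log n/\log\log n$.

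Our upper bound holds for every $\eps$. It comes from a short deterministic algorithm that alternates a row softmax with a column sum and gives each column its own temperature. Our lower bound holds for networks of unlimited width and precision, with edge states and global pooling. For fractional matching in bipartite graphs of degree $\Delta$, we obtain the same bounds with $\Delta$ in place of $n$, even for local networks with random node features.
\end{abstract}

\section{Introduction}
Optimal transport (OT) is often computed inside a neural network, for example to learn permutations~\cite{mena} or to match image features~\cite{superglue}. The layers used for this purpose treat all points symmetrically and exchange information along the rows and columns of a matrix. The standard numerical solvers have the same form. The depth of a network and the iteration count of a solver are therefore instances of one quantity, and we ask how small it can be. Can it be independent of the number of points $n$? If not, must the costs of size and of accuracy be multiplied, or only added?

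For additive error $\eps$, the Sinkhorn method~\cite{cuturi,awr} uses $O(\log n/\eps^2)$ iterations~\cite{dgk}. Jambulapati, Sidford and Tian~\cite{jst} reached $\widetilde O(1/\eps)$ using area convexity~\cite{sherman}; see also the extragradient method of~\cite{extragradient}. Jambulapati and Tian~\cite{jt} sharpened this to $O(\log n/\eps)$. On the side of learning theory, graph neural networks can represent the optimal value of a linear program~\cite{chen}, and polylogarithmic depth suffices to approximate packing and covering programs~\cite{smallgnn}. Daneshmand~\cite{daneshmand} constructed transformers that solve entropic OT in context, with a depth bound polynomial in $n$.

Lower bounds on depth usually come from colour refinement~\cite{morris,xu} or from distributed computing~\cite{loukas}. Two obstacles are known for matchings. First, long alternating paths force depth $\Omega(1/\eps)$. Second, a hierarchy of high-degree vertices can hide a large matching for $\Omega(\log\Delta/\log\log\Delta)$ rounds, where $\Delta$ is the maximum degree. This is due to Kuhn, Moscibroda and Wattenhofer~\cite{kmw}, and Kapralov et al.~\cite{kmnt} gave a related construction for estimating the matching size. For constant $\eps$, randomized distributed matching algorithms attain the second bound~\cite{bcgs}. Thus the known upper bound for OT is a product of two terms, while the known lower bound is essentially their maximum. For $\eps=1/\log n$, they are $O(\log^2 n)$ and $\Omega(\log n)$. In the different model of local computation algorithms, the number of queries is known to be $\Delta^{\Theta(1/\eps)}$~\cite{brr,cr}, but this does not determine the depth.

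In this paper, we close the gap for all $\eps\ge1/\mathrm{polylog}\,n$ by improving both bounds. We now state the problem formally.

We are given a set $A$ of $n$ rows, a set $B$ of $n$ columns, probability vectors $\mu$ on $A$ and $\nu$ on $B$ with positive entries, and costs $c(a,b)\in[0,1]$. A \emph{plan} is a non-negative matrix $\pi$ with row sums $\mu$ and column sums $\nu$. Its cost is $\sum_{a,b}\pi(a,b)c(a,b)$, and $\opt$ denotes the least cost of a plan.

A \emph{message-passing network} of depth $L$ keeps a state in every entry of the matrix. It starts from $z^0_{ab}=(c(a,b),\mu_a,\nu_b)$ and, for $0\le t<L$, sets
\begin{equation}\label{eq:layer}
z^{t+1}_{ab}=\Phi_t\big(z^t_{ab},\ \ms{z^t_{ab'}:b'\in B},\ \ms{z^t_{a'b}:a'\in A},\ \ms{z^t_{a'b'}:a'\in A,\ b'\in B}\big).
\end{equation}
Double braces denote multisets. The state spaces and the functions $\Phi_t$ are arbitrary and may depend on $n$ and $\eps$. The network outputs either a number, which is a function of the multiset of final states, or a matrix, whose $(a,b)$ entry is a function of $z^L_{ab}$. It is \emph{$\eps$-accurate} if, on every input, the number is within $\eps$ of $\opt$, or the matrix is a plan of cost at most $\opt+\eps$.

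A row or a column can store a state of its own by copying it into its entries. Hence~\eqref{eq:layer} includes graph neural networks with edge features and global readout, and exchangeable matrix layers~\cite{hartford}. It also includes row and column attention, and graph transformers whose attention scores depend on the cost, as long as they use no positional encodings. One Sinkhorn iteration takes two layers.

\paragraph{Our Results:}
\begin{itemize}
\item For every $n\ge3$ and $\eps\in(0,1)$, we give an algorithm that finds a plan of cost at most $\opt+\eps$ in $\lceil13\ln n/(\eps\ln\ln n)\rceil$ phases. Each phase takes two layers of constant width (Theorem~\ref{thm:upper}).
\item For large $n$ and $n^{-1/20}\le\eps\le1/33$, every $\eps$-accurate network has depth
\[
\Omega\Big(\frac{\log n}{\eps\,\log(\eps^{-1}\log n)}\Big),
\]
even for uniform marginals and costs in $\{0,1\}$ (Theorem~\ref{thm:lower}). This matches the upper bound when $\eps\ge(\log n)^{-C}$ for any constant $C$.
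\item Both bounds hold, with $\Delta$ in place of $n$, for networks that pass messages along the edges of a bipartite graph of degree $\Delta$ and output a fractional matching. Here the lower bound allows random node features (Theorem~\ref{thm:sparse}).
\end{itemize}

For $\eps$ below $1/\mathrm{polylog}\,n$, our bounds differ by a factor of order $\log(1/\eps)/\log\log n$, and we leave that range open. The lower bound concerns the architectures above and is not a bound for arbitrary parallel algorithms.

\paragraph{Organization:} Section~\ref{sec:algorithm} describes the algorithm and proves two invariants. Section~\ref{sec:analysis} bounds its error and its depth. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:sparse} extends both bounds to sparse graphs.

\section{Algorithm}\label{sec:algorithm}
We use the optimistic primal-dual scheme of~\cite{chiang,rs}. Rows make multiplicative updates, and columns adjust prices. To go below $\log n$ phases, the multipliers must be as large as a power of $\log n$, as they are in the distributed algorithms of~\cite{bcs,bcgs}. Such updates can pile a very large mass onto a few columns, which makes the prices unstable. The new ingredient is a freezing rule that prevents this and adds nothing to the error.

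\subsection{Preliminaries}
An \emph{assignment} $P$ gives each row $a$ a probability vector $P(a,\cdot)$ on $B$. The \emph{load} of a column $b$ under $P$ is
\[
\ell(b)=\frac1{\nu_b}\sum_a\mu_aP(a,b).
\]
The matrix $\mu_aP(a,b)$ is a plan exactly when every load is $1$. For a matrix $g$ and assignments $P,P'$, we write
\[
\langle g,P\rangle=\sum_{a,b}\mu_aP(a,b)g(a,b),\qquad
\KL(P\,\|\,P')=\sum_{a,b}\mu_aP(a,b)\ln\frac{P(a,b)}{P'(a,b)}.
\]
For vectors on $B$, we write $\langle y,y'\rangle_\nu=\sum_b\nu_by(b)y'(b)$ and $\|y\|_\nu^2=\langle y,y\rangle_\nu$. We let $\clip(x)$ be the point of $[0,1]$ nearest to $x$.

The \emph{overflow} of $P$ is $\xi(P)=\sum_b\nu_b\max\{\ell(b)-1,0\}$. We can round $P$ to a plan as in~\cite{awr}. First form the matrix $\mu_aP(a,b)/\max\{1,\ell(b)\}$. Its row and column sums fall short of $\mu$ and $\nu$ by amounts $\delta_a\ge0$ and $\delta'_b\ge0$, and $\sum_a\delta_a=\sum_b\delta'_b=\xi(P)$. If $\xi(P)>0$, add $\delta_a\delta'_b/\xi(P)$ to entry $(a,b)$. The result is a plan. Since all costs lie in $[0,1]$, its cost is at most
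\begin{equation}\label{eq:round}
\langle c,P\rangle+\xi(P).
\end{equation}
It therefore suffices to find an assignment for which~\eqref{eq:round} is at most $\opt+\eps$.

\subsection{Algorithm}
Let $n\ge3$, and set
\[
\eta=\frac{\ln\ln n}{12},\qquad K=e^{3\eta}=(\ln n)^{1/4},\qquad \Lambda=3K^2,\qquad \theta=\frac1{\eta\Lambda}.
\]
We start from $P_0(a,b)=\nu_b$, so that every load $\ell_0(b)$ is $1$. Every column has a \emph{base price} $\hat y_0(b)=0$. Phase $t=1,\dots,T$ consists of three steps.
\begin{itemize}
\item[(I)] \emph{Price step:} Every column announces the price
$y_t(b)=\clip\big(\hat y_{t-1}(b)+\theta(\ell_{t-1}(b)-1)\big)$.
The column is \emph{frozen} in this phase if $\ell_{t-1}(b)\ge3K$. Define
\[
g_t(a,b)=\begin{cases}3&\text{if $b$ is frozen,}\\ c(a,b)+y_t(b)&\text{otherwise.}\end{cases}
\]
\item[(II)] \emph{Row update:} Every row sets
\[
P_t(a,b)=\frac{P_{t-1}(a,b)\,e^{-\eta g_t(a,b)}}{Z_t(a)},\qquad
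Z_t(a)=\sum_{b'}P_{t-1}(a,b')\,e^{-\eta g_t(a,b')}.
\]
\item[(III)] \emph{Column update:} Every column computes its load $\ell_t(b)$ under $P_t$ and sets
$\hat y_t(b)=\clip\big(\hat y_{t-1}(b)+\theta(\ell_t(b)-1)\big)$.
\end{itemize}
After the last phase, the algorithm rounds the average $\bar P=\frac1T\sum_{t=1}^TP_t$ to a plan.

Note that a frozen column ignores its costs. If we merely added a fixed penalty to them, one frozen column could still draw mass away from another. With our rule, the following invariants hold:
\begin{itemize}
\item[(I1)] Every load satisfies $\ell_t(b)\le\Lambda$.
\item[(I2)] If $b$ is frozen in phase $t$, then $\ell_t(b)\ge3$.
\end{itemize}
Both proofs use that $0\le g_t\le3$, and hence $1/K\le Z_t(a)\le1$.

\paragraph{Proof of (I1):} The invariant holds for $t=0$. Assume that it holds for $t-1$. If $b$ is frozen in phase $t$, every entry of its column is multiplied by $1/(KZ_t(a))\le1$, so its load does not increase. Otherwise $\ell_{t-1}(b)<3K$, and every entry is multiplied by at most $1/Z_t(a)\le K$. Then $\ell_t(b)\le3K^2=\Lambda$.

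\paragraph{Proof of (I2):} Every entry of a frozen column is multiplied by $1/(KZ_t(a))\ge1/K$. Therefore $\ell_t(b)\ge\ell_{t-1}(b)/K\ge3$.

\section{Analysis}\label{sec:analysis}
In Section~\ref{sec:accuracy}, we use (I2) to show that freezing causes no error, and (I1) to control the error of the prices. In Section~\ref{sec:efficiency}, we count layers.

\subsection{Accuracy}\label{sec:accuracy}
Let $P^*$ be the assignment of an optimal plan. Since $P^*(a,b)\le1$, we have
\[
\KL(P^*\|P_0)\le\sum_b\nu_b\ln(1/\nu_b)\le\ln n.
\]
Let $M=\sum_{t=1}^T\|\ell_t-\ell_{t-1}\|_\nu^2$ be the total movement of the loads. In Lemmas~\ref{lem:rows} and~\ref{lem:columns}, we show that
\begin{align}
\sum_{t=1}^T\big(\langle c,P_t-P^*\rangle+\langle y_t,\ell_t-1\rangle_\nu\big)&\le\frac{\KL(P^*\|P_0)}\eta-\frac M{2\eta\Lambda},\label{eq:rows}\\
\sum_{t=1}^T\langle y-y_t,\ell_t-1\rangle_\nu&\le\frac1{2\theta}+\frac{\theta M}2\qquad\text{for all }y\in[0,1]^B.\label{eq:columns}
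\end{align}
Let $y(b)=1$ if the load of $b$ under $\bar P$ exceeds $1$, and $y(b)=0$ otherwise. Then $\sum_t\langle y,\ell_t-1\rangle_\nu=T\xi(\bar P)$. When we add the two inequalities, the terms in $M$ cancel by the choice of $\theta$. We obtain
\begin{equation}\label{eq:final}
T\big(\langle c,\bar P\rangle+\xi(\bar P)-\opt\big)\le\frac{\ln n}\eta+\frac{\eta\Lambda}2
=\frac{12\ln n}{\ln\ln n}+\frac{\sqrt{\ln n}\,\ln\ln n}8\le\frac{13\ln n}{\ln\ln n}.
\end{equation}
The last step uses $(\ln x)^2\le8\sqrt x$ for $x\ge1$. By~\eqref{eq:round}, the rounded plan has cost at most $\opt+\eps$ once $T\ge13\ln n/(\eps\ln\ln n)$.

\begin{lemma}\label{lem:rows}
Inequality~\eqref{eq:rows} holds for every assignment $P^*$ whose loads are at most $1$.
\end{lemma}
\begin{proof}
Step (II) gives $\ln(P_t(a,b)/P_{t-1}(a,b))=-\eta g_t(a,b)-\ln Z_t(a)$. Average this identity under $P^*$ and under $P_t$, and subtract. The terms $\ln Z_t(a)$ cancel, leaving
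\begin{equation}\label{eq:three}
\eta\langle g_t,P_t-P^*\rangle=\KL(P^*\|P_{t-1})-\KL(P^*\|P_t)-\KL(P_t\|P_{t-1}).
\end{equation}

We first bound the left side from below. Write $g_t(a,b)=c(a,b)+y_t(b)+\beta(a,b)$. Then $\beta$ is zero on columns that are not frozen and lies in $[1,3]$ on frozen ones. For a frozen column $b$, invariant (I2) gives
\[
\sum_a\mu_aP_t(a,b)\beta(a,b)\ \ge\ \nu_b\ell_t(b)\ \ge\ 3\nu_b\ \ge\ \sum_a\mu_aP^*(a,b)\beta(a,b).
\]
Thus $\langle\beta,P_t-P^*\rangle\ge0$. Since $y_t\ge0$ and the loads of $P^*$ are at most $1$, it follows that
\begin{equation}\label{eq:free}
\langle g_t,P_t-P^*\rangle\ge\langle c,P_t-P^*\rangle+\langle y_t,\ell_t-1\rangle_\nu.
\end{equation}

Next, apply the log-sum inequality to each column. Since $\sum_b\nu_b\ell_t(b)=\sum_b\nu_b\ell_{t-1}(b)$, we get
\begin{equation}\label{eq:move}
\KL(P_t\|P_{t-1})\ge\sum_b\nu_b\Big(\ell_t(b)\ln\frac{\ell_t(b)}{\ell_{t-1}(b)}-\ell_t(b)+\ell_{t-1}(b)\Big)\ge\frac{\|\ell_t-\ell_{t-1}\|_\nu^2}{2\Lambda}.
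\end{equation}
The second inequality uses (I1) and the fact that $x\ln x$ has second derivative at least $1/\Lambda$ on $(0,\Lambda]$. Substituting~\eqref{eq:free} and~\eqref{eq:move} into~\eqref{eq:three} and summing over $t$ proves the lemma.
\end{proof}

The next lemma is the standard regret bound for optimistic gradient steps~\cite{chiang,rs}. We include its proof.

\begin{lemma}\label{lem:columns}
Inequality~\eqref{eq:columns} holds.
\end{lemma}
\begin{proof}
Fix a column, omit it from the notation, and put $r_t=\ell_t-1$. If $x'=\clip(x+\theta r)$, then every $v\in[0,1]$ satisfies
\[
2\theta r(v-x')\le2(x'-x)(v-x')=(v-x)^2-(v-x')^2-(x'-x)^2.
\]
We apply this to step (III) with $v=y$ and to step (I) with $v=\hat y_t$. Together with the inequality $2\alpha\alpha'\le\alpha^2+\alpha'^2$, this gives
\begin{align*}
2\theta r_t(y-\hat y_t)&\le(y-\hat y_{t-1})^2-(y-\hat y_t)^2-(\hat y_t-\hat y_{t-1})^2,\\
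2\theta r_{t-1}(\hat y_t-y_t)&\le(\hat y_t-\hat y_{t-1})^2-(\hat y_t-y_t)^2,\\
2\theta(r_t-r_{t-1})(\hat y_t-y_t)&\le\theta^2(r_t-r_{t-1})^2+(\hat y_t-y_t)^2.
\end{align*}
Their sum is
\[
2\theta r_t(y-y_t)\le(y-\hat y_{t-1})^2-(y-\hat y_t)^2+\theta^2(\ell_t-\ell_{t-1})^2.
\]
Now sum over $t$, use $(y-\hat y_0)^2\le1$, and average over the columns with weights $\nu_b$.
\end{proof}

\subsection{Efficiency}\label{sec:efficiency}
Entry $(a,b)$ stores its input, the current values of $P_t(a,b)$, $\ell_t(b)$ and $\hat y_t(b)$, and the running sums of the first two. Steps (I) and (II) need one row sum, and step (III) needs one column sum. So each phase takes two layers. The rounding needs the row sums, column sums and total of one matrix, which takes one more layer. The cost of the resulting plan is a function of the multiset of final states. We have proved the following.

\begin{theorem}\label{thm:upper}
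Let $n\ge3$, $\eps\in(0,1)$ and $T=\lceil13\ln n/(\eps\ln\ln n)\rceil$. There is a message-passing network of depth $2T+1$, with $O(1)$ real numbers in each state, that outputs a plan of cost at most $\opt+\eps$, together with its cost.
\end{theorem}

\paragraph{Attention form.} Let $\tau_t(b)$ be $\eta$ times the number of phases up to $t$ in which $b$ was not frozen. Let $\phi_0(b)=0$, and let $\phi_t(b)-\phi_{t-1}(b)$ be $3\eta$ if $b$ is frozen in phase $t$ and $\eta y_t(b)$ otherwise. Unrolling step (II) gives
\[
P_t(a,b)\ \propto\ \nu_b\exp\big(-\tau_t(b)\,c(a,b)-\phi_t(b)\big).
\]
Thus $P_t$ is a softmax attention matrix in which column $b$ has inverse temperature $\tau_t(b)$. The number $\langle c,\bar P\rangle+\xi(\bar P)$ lies in $[\opt,\opt+\eps]$, and it can be computed with only $O(1)$ stored numbers per row and per column.

\section{Lower Bound}\label{sec:lower}
In this section, the marginals are uniform and the costs lie in $\{0,1\}$. We identify an input with the bipartite graph of its zero-cost entries.

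We build two graphs, each containing a thick path that leaves a source and another that leaves a sink. Both paths have $h\approx1/\eps$ steps. In one graph their far ends are joined, and in the other they are not. A network must trace the paths to tell the difference, and we make \emph{every} step cost it $k$ layers.

A single delay of this kind is provided by the degree padding of~\cite{kmnt}, which multiplies the degrees by a large factor for each layer of delay. Repeating it $hk$ times would make $\log n$ at least proportional to $hk$, and nothing would be gained. Instead, we keep the padding of each step invisible until the network arrives there, so that all $h$ steps can use the same range of degrees. The underlying path alternates dense and sparse connections, as in~\cite{brr}.

\subsection{Preliminaries}
Let $G_0,G_1$ be bipartite graphs on the same sets $A$ and $B$. A \emph{common refinement of length $r$} is a sequence $\cP_0,\dots,\cP_r$ of partitions of $A\cup B$ with the following properties. No class of $\cP_0$ meets both $A$ and $B$, and each partition refines the previous one. For every $t<r$ and $Y\in\cP_t$, the number of neighbours that a vertex has in $Y$ is the same in both graphs, and depends only on the class of that vertex in $\cP_{t+1}$.

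The following is the usual connection between networks and colour refinement~\cite{morris,xu}, stated for our model.

\begin{lemma}\label{lem:refine}
Suppose that $G_0$ and $G_1$ have a common refinement of length $r$. For every network of depth $L<r$, the multiset $\ms{(z^L_{ab},c(a,b)):a\in A,\ b\in B}$ is the same on both inputs.
\end{lemma}
\begin{proof}
Let $[v]_t$ be the class of $v$ in $\cP_t$. We show by induction that, for $t\le L$, there is a function $\psi_t$ such that $z^t_{ab}=\psi_t([a]_t,[b]_t,c(a,b))$ on both inputs. This is clear for $t=0$.

Assume it for $t$. Suppose that row $a$ has $j$ neighbours in a column class $Y\in\cP_t$. Within $Y$, this row holds $j$ copies of the pair $(\psi_t([a]_t,Y,0),0)$ and $|Y|-j$ copies of the pair $(\psi_t([a]_t,Y,1),1)$. So the multiset of pairs in row $a$ depends only on $[a]_{t+1}$ and is the same on both inputs. The same holds for columns. Taking the union over all rows shows that the global multisets agree. For $t<L$, equation~\eqref{eq:layer} now defines $\psi_{t+1}$. For $t=L$, we have the claim of the lemma.
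\end{proof}

\subsection{Construction}
Fix an integer $h\ge1$ and an even integer $k\ge2$, and let $m=8hk$. We first define an undirected graph with integer edge weights on a set $V$ of \emph{cells}. Each cell will later be replaced by many rows and columns. The set $V$ consists of the following disjoint parts, where $\sigma\in\{1,2\}$ indexes the two paths:
\begin{itemize}
\item a \emph{core} $C_i^\sigma$ of $m$ cells, for $0\le i\le h$;
\item an \emph{inner hub} $u^\sigma_{i,j}$, for $0\le i<h$ and odd $j\in[1,k]$;
\item an \emph{outer hub} $u_{i,j}$, shared by the two paths, for $0\le i<h$ and even $j\in[2,k]$.
\end{itemize}
Each hub is a single cell, and there are $3hk/2=3m/16$ hubs. The \emph{block} $X_i^\sigma$ consists of $C_i^\sigma$ and the inner hubs $u^\sigma_{i,j}$. In particular, $X_h^\sigma=C_h^\sigma$. The \emph{future} of stage $i$ is defined by $F_h=\emptyset$ and
\[
F_i=\{u_{i,2},u_{i,4},\dots,u_{i,k}\}\cup X^1_{i+1}\cup X^2_{i+1}\cup F_{i+1}.
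\]

\paragraph{The gadgets.} For each $0\le i<h$ and each $\sigma$, we place a weighted bipartite graph between $X_i^\sigma$ and $F_i$, called gadget $(i,\sigma)$. To describe it, write $u_j$ for $u^\sigma_{i,j}$ if $j$ is odd and for $u_{i,j}$ if $j$ is even. Define
\[
Q_{-2}=X^{3-\sigma}_{i+1}\cup F_{i+1},\qquad Q_{-1}=C_i^\sigma,\qquad Q_j=Q_{j-2}\cup H_j\quad(0\le j\le k),
\]
where $H_0=X^\sigma_{i+1}$ and $H_j=\{u_j\}$ for $j\ge1$. The sets with odd index increase to $Q_{k-1}=X_i^\sigma$, and those with even index increase to $Q_k=F_i$. For even $j\ge0$, the set $Q_j$ does not depend on $\sigma$. Define also
\[
d_{-2}=0,\qquad d_{-1}=|H_0|,\qquad d_0=m,\qquad d_j=(d_{j-1}-d_{j-3})\,|Q_{j-3}|\quad(1\le j\le k).
\]
The gadget has the following edges:
\begin{itemize}
\item every cell of $H_0$ is joined to every cell of $Q_{-1}$ with weight $1$;
\item for $1\le j\le k$, the hub $u_j$ is joined to every cell of $Q_{j-3}$ with weight $d_{j-1}-d_{j-3}$.
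\end{itemize}

Let $p=|V|$. All these weights are integers in $[1,p^k]$. To see this, note that every $Q_j$ has at least $m\ge16$ cells and that $d_{-1}\le2m$. We claim that $d_j\ge2\max\{d_{j-1},d_{j-2}\}$ for $j\ge1$. It holds for $j=1$ because $d_1\ge m^2$. If it holds for $j-1$, then $d_{j-1}-d_{j-3}\ge d_{j-1}/2$, so $d_j\ge8d_{j-1}$ and it holds for $j$. This gives positivity. The upper bound follows from $d_0\le p$ and $d_j\le p\,d_{j-1}$. No pair of cells is joined twice, either within a gadget or by two gadgets.

\begin{lemma}\label{lem:gadget}
Consider one gadget and an index $0\le j\le k$. Let $Y$ be $Q_j$, or $Q_{j-1}$, or a singleton $\{u_l\}$ with $l>j$. The total weight in this gadget from a cell to $Y$ is constant on each of the three sets $Q_{j-1}$, $Q_{j-2}$ and $H_j$.
\end{lemma}
\begin{proof}
We first show by induction that, in the subgraph between $Q_j$ and $Q_{j-1}$, the cells of $Q_{j-1}$, $Q_{j-2}$ and $H_j$ have weighted degrees $d_{j-1}$, $d_{j-2}$ and $d_j$, respectively. For $j=0$, this subgraph consists of the edges between $H_0$ and $Q_{-1}$, and the claim is the definition of $d_{-1}$, $d_{-2}$ and $d_0$.

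Passing from $j-1$ to $j$ adds only the hub $u_j$ and its edges to $Q_{j-3}$. The cells of $Q_{j-2}$ keep the degree $d_{j-2}$, and those of $H_{j-1}$ keep the degree $d_{j-1}$. The degree of each cell of $Q_{j-3}$ rises from $d_{j-3}$ to $d_{j-1}$. Hence all of $Q_{j-1}=Q_{j-3}\cup H_{j-1}$ has degree $d_{j-1}$. The hub $u_j$ has degree $d_j$ by definition. Since the gadget is bipartite, this proves the lemma for $Y=Q_j$ and $Y=Q_{j-1}$.

Now let $l>j$. Within $Q_j\cup Q_{j-1}$, the neighbours of $u_l$ are exactly the cells that lie in $Q_{l-3}$, and all these edges have the same weight. Since $l-3\ge j-2$, each of $Q_{j-1}$, $Q_{j-2}$ and $H_j$ is either contained in $Q_{l-3}$ or disjoint from it.
\end{proof}

\paragraph{The two matrices.} Let $w_0$ be the union of all gadgets. Let $w_1$ consist of $w_0$ and a \emph{bridge}, which joins every cell of $C_h^1$ to every cell of $C_h^2$ with weight $1$. Put $D=p^{k+1}$. For $e\in\{0,1\}$, define a symmetric matrix on $V\times V$ by
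\[
W_e(x,x')=w_e(x,x')\quad(x\ne x'),\qquad W_e(x,x)=D-\sum_{x'\ne x}w_e(x,x').
\]
The diagonal entries are positive, and every row sums to $D$. Consequently, the weight from a cell to its own class in a partition is determined by its weights to the other classes. This is what hides the gadgets of later stages.

We extend $W_e$ by a set $S$ of $m$ \emph{source cells}, which index rows only, and a set $S'$ of $m$ \emph{sink cells}, which index columns only. The new entries are $1$ on $S\times X_0^1$ and on $X_0^2\times S'$, and $0$ elsewhere. The extended matrix is square, of order
\[
q=p+m=(2h+3)m+3m/16\le6hm=48h^2k.
\]

\paragraph{The two graphs.} Let $n\ge q^{k+2}$ and $s=\lfloor n/q\rfloor$, so that $s\ge D$. Replace each row cell $x$ by $s$ rows $(x,\alpha)$ and each column cell $x'$ by $s$ columns $(x',\alpha')$, where $\alpha,\alpha'\in\mathbb Z_s$. In $G_e$, join $(x,\alpha)$ to $(x',\alpha')$ when
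\[
(\alpha'-\alpha)\bmod s<W_e(x,x').
\]
The graph between the copies of $x$ and of $x'$ is then $W_e(x,x')$-regular, and it has a perfect matching if $W_e(x,x')>0$. Finally, add $n-qs$ spare rows and $n-qs$ spare columns, which form a separate complete bipartite graph.

\subsection{Analysis}
In Lemma~\ref{lem:gap}, we show that the two transport costs differ by $\Omega(1/h)$. In Lemma~\ref{lem:slow}, we show that the two graphs have a common refinement of length $hk$.

\begin{lemma}\label{lem:gap}
We have $\opt=0$ on $G_1$, and $\opt\ge1/(16h)$ on $G_0$.
\end{lemma}
\begin{proof}
Consider the sequence $S,C_0^1,\dots,C_h^1,C_h^2,\dots,C_0^2,S'$ of sets of $m$ cells. The matrix $W_1$ is positive from each of these sets to the next. So in $G_1$ we can match the rows of each set to the columns of the next. We match the rows of each hub to its own columns, and the spare rows to the spare columns. This is a perfect matching, so $\opt=0$.

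In $G_0$, consider the $(h+2)m$ row cells in $S\cup C_0^1\cup\dots\cup C_h^1$. Every column cell adjacent to them is a hub or lies in $C_0^1\cup\dots\cup C_h^1$. There are at most $(h+1)m+3m/16$ such cells. Hence these rows outnumber their neighbours by at least $3ms/4$, and every plan puts mass at least $3ms/(4n)$ on entries of cost $1$. The lemma follows from $n\le2qs\le12hms$.
\end{proof}

\begin{lemma}\label{lem:slow}
The graphs $G_0$ and $G_1$ have a common refinement of length $hk$.
\end{lemma}
\begin{proof}
For $0\le i<h$ and $0\le j\le k$, let $\cP_{i,j}$ be the partition of $V$ with these classes:
\begin{itemize}
\item each core and each hub of the stages before $i$;
\item each hub of stage $i$ whose index exceeds $j$;
\item the sets $Q_j$ and $Q_{j-1}$ of the gadgets $(i,1)$ and $(i,2)$.
\end{itemize}
The last item gives three classes, since the set with even index is common to both gadgets. We order the partitions as
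\[
\cP_{0,k},\dots,\cP_{0,0},\ \cP_{1,k},\dots,\cP_{1,0},\ \dots,\ \cP_{h-1,k},\dots,\cP_{h-1,0}.
\]
There are $h(k+1)\ge hk+1$ of them, and each refines the previous one. Indeed, for $j\ge1$, the successor of $\cP_{i,j}$ splits $Q_j$ into $Q_{j-2}$ and $H_j$. For $j=0$, the successor splits $Q_0$ into $X^1_{i+1}$, $X^2_{i+1}$ and $F_{i+1}$.

Let $\cP=\cP_{i,j}$ and let $\cP'$ be its successor. Write $W_e(x,Y)=\sum_{x'\in Y}W_e(x,x')$. We claim that, for every $Y\in\cP$ and $U\in\cP'$, the value $W_e(x,Y)$ is the same for all $x\in U$ and both values of $e$.

Suppose first that $U$ is disjoint from $Y$. The bridge and all gadgets of stages after $i$ have both ends of every edge in $X^1_{i+1}\cup X^2_{i+1}\cup F_{i+1}$. This set lies inside a single class of $\cP$, so none of these edges joins $U$ to $Y$. In particular, the value does not depend on $e$. There are three possibilities for $U$.
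\begin{itemize}
\item[(i)] $U$ is a single hub. Then there is nothing more to prove.
\item[(ii)] $U$ is a core of a stage before $i$. The cells of a core have identical weights to every cell outside that core, so the claim holds.
\item[(iii)] $U$ lies in one of the three classes $Q_j$, $Q_{j-1}$ of stage $i$. Then $U$ lies in one of $X_i^1$, $X_i^2$ and $F_i$. A gadget of an earlier stage $i'$ treats all cells of $X^1_{i'+1}$ alike, and likewise those of $X^2_{i'+1}$ and those of $F_{i'+1}$. One of these sets contains $U$, so that gadget contributes equally to all $x\in U$. For each gadget of stage $i$, either $U$ is disjoint from its cells, or $U$ lies in one of its sets $Q_{j-1}$, $Q_{j-2}$ and $H_j$. By Lemma~\ref{lem:gadget}, that gadget also contributes equally to all $x\in U$.
\end{itemize}
If instead $U\subseteq Y$, then $W_e(x,Y)=D-\sum_{Y'\in\cP,\,Y'\ne Y}W_e(x,Y')$, and the claim follows from the disjoint case. Since $W_e$ is symmetric on $V\times V$, the claim also holds for columns.

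Now replace each class by the class of its rows and the class of its columns. Add the source rows, the sink columns, the spare rows and the spare columns as four more classes, omitting any that are empty. All source cells have identical entries, as do all sink cells. Moreover, every class of cells is contained in or disjoint from each of $X_0^1$ and $X_0^2$, because $\cP_{0,k}=\{X_0^1,X_0^2,F_0\}$. So the claim extends to the added classes. A row $(x,\alpha)$ has exactly $W_e(x,Y)$ neighbours among the columns of $Y$, and similarly for a column. Thus the first $hk+1$ partitions form a common refinement.
\end{proof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $n_0$ such that, for $n\ge n_0$ and $n^{-1/20}\le\eps\le1/33$, every $\eps$-accurate message-passing network has depth at least
\[
\frac{\ln n}{264\,\eps\,\ln(\eps^{-1}\ln n)}.
\]
This holds even for uniform marginals and costs in $\{0,1\}$.
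\end{theorem}
\begin{proof}
Let $h=\lfloor1/(33\eps)\rfloor\ge1/(66\eps)$ and $\rho=\ln n/\ln(\eps^{-2}\ln n)$. For large $n$, we have $8\le\rho\le\ln n$. Let $k$ be the largest even integer that is at most $\rho-2$, so that $k\ge\rho/2$. Then $q\le48h^2k\le\eps^{-2}\ln n$, and hence $q^{k+2}\le n$. So the construction applies, and $hk\ge\rho/(132\eps)$ is at least the stated bound.

Consider a network of depth less than $hk$. By Lemmas~\ref{lem:refine} and~\ref{lem:slow}, it outputs the same number on $G_0$ and $G_1$, or it outputs two matrices of the same cost. By Lemma~\ref{lem:gap}, the optimal costs differ by at least $1/(16h)>2\eps$. Therefore the network is not $\eps$-accurate.
\end{proof}

Replacing $c$ by $(1+c)/2$ only halves the gap. The new costs extend to a metric on $A\cup B$, with distance $1$ between distinct points on the same side. So, up to constants, the bound also holds for the Wasserstein distance in finite metric spaces.

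\section{Extending the Bounds to Sparse Graphs}\label{sec:sparse}
Random node features break symmetry and can make graph neural networks more powerful~\cite{sato}. We show that they do not reduce the depth needed for matching when messages travel only along edges.

The input is now a bipartite graph with $N$ vertices on each side, maximum degree at most $\Delta$, and edge weights in $[0,1]$. In a \emph{local network}, each vertex starts with its side and an independent random feature drawn from a fixed distribution. In each layer, it applies an arbitrary function to its state and to the multiset of its neighbours' states, each paired with the weight of the connecting edge. At the end, each edge receives a value computed from its weight and the states of its endpoints. These values must form a fractional matching, that is, they are non-negative and sum to at most $1$ at every vertex. The network is \emph{$\eps$-accurate} if, for every $N$ and every input, the expected weight of this matching is within $\eps N$ of the maximum.

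\begin{theorem}\label{thm:sparse}
For every $\Delta\ge3$ and $\eps\in(0,1)$, there is a deterministic $\eps$-accurate local network of depth $O(\log\Delta/(\eps\log\log\Delta))$. For $\Delta\ge n_0$ and $\Delta^{-1/20}\le\eps\le1/33$, every $\eps$-accurate local network has depth at least $\ln\Delta/(264\,\eps\ln(\eps^{-1}\ln\Delta))$.
\end{theorem}
\begin{proof}
For the upper bound, let $\mu_a=\nu_b=1/N$, and let the cost of an edge be one minus its weight. Ignore isolated columns. Give every row an additional option $\bot$ of staying unmatched, which has cost $1$ and price $0$ and is never frozen. Let $P_0$ put mass $1/(\Delta+1)$ on each edge and the rest of each row on $\bot$. We run the algorithm with $\Delta+1$ in place of $n$ in its parameters.

The initial loads are at most $1$, so (I1) and (I2) hold as before. A maximum-weight fractional matching defines an assignment $P^*$ with loads at most $1$ and $\KL(P^*\|P_0)\le\ln(\Delta+1)$. In~\eqref{eq:move}, the option $\bot$ contributes one more term of the form $x\ln(x/x')-x+x'$, which is non-negative and can be dropped. The rest of the proof of~\eqref{eq:final} is unchanged. The values $\bar P(a,b)/\max\{1,\bar\ell(b)\}$, where $\bar\ell$ is the load under $\bar P$, form a fractional matching. Its weight is at least $N(1-\langle c,\bar P\rangle-\xi(\bar P))$, while the maximum weight is $N(1-\langle c,P^*\rangle)$. By the attention form in Section~\ref{sec:efficiency}, each $P_t(a,b)$ can be computed from the cost of the edge and numbers stored at its endpoints. Thus each phase takes two local layers.

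For the lower bound, take the graphs $G_0,G_1$ from Theorem~\ref{thm:lower} with $n=\Delta$ and unit weights, and suppose that the depth is $L<hk$. As in~\cite{kmw,kmnt}, we pass to lifts of large girth. Assign a separate generator $\gamma_{ab}$ of a free group to each pair $(a,b)$. Free groups are residually finite, so there is a finite quotient $\Gamma$ in which no non-empty reduced word of length at most $2L+3$ is the identity. Define $\widetilde G_e$ on $(A\cup B)\times\Gamma$ by joining $(a,\gamma)$ to $(b,\gamma\gamma_{ab})$ for every edge $(a,b)$ of $G_e$ and every $\gamma\in\Gamma$. A cycle spells a non-empty reduced word equal to the identity, so the girth exceeds $2L+3$.

Both lifts have degree at most $\Delta$ and $N=\Delta|\Gamma|$ vertices on each side. The perfect matching and the deficient set of rows from Lemma~\ref{lem:gap} lift as well. Hence $\widetilde G_1$ has a perfect matching, whereas every fractional matching of $\widetilde G_0$ has weight at most $(1-1/(16h))N<(1-\eps)N$.

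The ball of radius $L+1$ around $(a,\gamma)$ in $\widetilde G_e$ is the universal cover of $G_e$ at $a$, truncated at depth $L+1$. This rooted tree is determined up to isomorphism by the colour of $a$ after $L+1$ rounds of colour refinement~\cite{angluin,kv}. Here the initial colour of a vertex is its side, and each round appends the multiset of its neighbours' colours. By Lemma~\ref{lem:slow} and induction, the colour after $t\le hk$ rounds is a function of the class in $\cP_t$, and this function is the same in both graphs. So the two balls around $(a,\gamma)$ are isomorphic.

The total value on the edges at $(a,\gamma)$ depends only on this ball and the random features in it. Its expectation is therefore the same in both lifts. Summing over all rows, the expected weight output on $\widetilde G_1$ is less than $(1-\eps)N$, and the network is not $\eps$-accurate.
\end{proof}

\end{document}
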